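# Conditional independence graphs of sparsely observed non-Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the conditional independence graph of $p$ random curves when each subject contributes a small random number of noisy measurements. The node measures are arbitrary unknown laws of bounded curves, and the interactions are analytic, of any order and any rank. We show that the difficulty is governed by the tail of the number of visits rather than by its mean. No bounded number of visits identifies the graph, even without noise. With a geometric number of visits, $n\asymp\kappa^{-2}\log p$ subjects are necessary and sufficient to find every edge of conditional mutual information at least $\kappa$, with no false edge. For interactions of fixed order this is achieved in polynomial time. For bilinear interactions, a Poisson number of visits with any positive mean suffices. In both cases we characterize the designs under which the sample size is polynomial in $1/\kappa$.

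## 1 Introduction

Let $X=(X^1,\dots,X^p)$ be a vector of random elements and $\mathsf V=\{1,\dots,p\}$. Its conditional independence graph has the edge set $\mathsf E$ given by

$$(i,j)\notin\mathsf E\iff X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}.\tag{1.1}$$

For scalar Gaussian data, a sparse graph can be recovered from a sample of size proportional to $\log p$ (Meinshausen and Bühlmann, 2006). Later work covers additive conditional means (Voorman et al., 2014), semiparametric exponential families (Yang et al., 2018) and continuous pairwise Markov fields (Shah et al., 2021).

When the components are curves, the Gaussian case is well developed (Qiao et al., 2019; Waghmare et al., 2025). To go beyond it, Li and Solea (2018) replaced (1.1) by additive conditional independence, Solea and Li (2022) used copulas, and Kim and Li (2026) used sufficient dimension reduction. Li, Yan and Zhang (2026) introduced an exponential family with a known Gaussian reference measure, parametric node potentials and bilinear interactions. They recover its graph from exact coordinates of the curves under an irrepresentable condition.

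Our starting point is Solea and Dette (2021), who model the conditional mean of each principal component score as an additive function of the scores of the other curves. Their theory concerns a truncated graph and fully observed curves. They ask whether the truncation can be removed, and what can be done when each curve is seen only at a few noisy time points.

For Gaussian curves, sparse sampling is manageable because the graph depends only on the covariance, which can be estimated from two measurements per curve (Yao et al., 2005; Qiao et al., 2020; Guo et al., 2025). In general the covariance does not determine the graph. Moreover, the individual curves cannot be reconstructed, and noise and subsampling destroy conditional independence. We know of no result that recovers (1.1) in a nonparametric class when the expected number of measurements per curve is bounded.

In this paper we solve this problem for Gibbs laws with arbitrary node measures and analytic interactions. We model conditional laws, since conditional means do not determine (1.1). The table shows how many subjects are needed to find all edges of strength at least $\kappa$, as $\kappa\to0$.

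| Number of visits | Analytic interactions of radius $R$ | Bilinear interactions |
|---|---|---|
| bounded | not identifiable | not identifiable |
| Poisson, any positive mean | finite, superpolynomial in $1/\kappa$ | $\asymp\kappa^{-2}\log p$ |
| geometric, ratio $q$ | $\asymp\kappa^{-2}\log p$ if $qR^2>1$ | $\asymp\kappa^{-2}\log p$ |

The upper bounds concern the untruncated graph. They need no eigenvalue spacing, irrepresentable condition, degree bound or knowledge of the noise law. The main step is Proposition 7.1, which bounds conditional mutual information *linearly* by a distance between moments, uniformly in $p$ and in the node measures.

Several ingredients are borrowed.

- Estimating an analytic function of a mean from a random number of draws is a standard Monte Carlo device (Beskos et al., 2006; Rhee and Glynn, 2015).
- Proposition 7.1 combines products of residuals, as in Shah and Peters (2020), with the clearing of denominators used for logistic regression with measurement error by Huang and Wang (2001).
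- Our algorithm combines interaction screening (Vuffray et al., 2016) with the exchange of one coordinate between two subjects (Liang and Qin, 2000; Yang et al., 2018). Goel et al. (2019) used unbiased screening gradients for Ising models with missing entries.
- Moment matching gives lower bounds for binomial mixtures (Vinayak et al., 2019). Shirota (2026) used it to determine which fixed replication designs identify the covariance of a power of a latent probability curve.

Section 2 introduces the model and Section 3 the estimators. Section 4 contains the main results. Section 5 returns to the additive model of Solea and Dette, and Section 6 concludes. The proofs are in the Appendix.

## 2 Functional graphical models with analytic interactions

Let $X_1,\dots,X_n$ be independent copies of $X$. Subject $u$ makes $N_u$ visits, where the $N_u$ are independent copies of a variable $N$, independent of everything else. Put

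$$\pi_k=P(N\ge k).$$

At visit $a$ we record a time and a measurement $(t^j_{ua},Y^j_{ua})$ for each curve $j$. Given $X_u$, the visits are independent and identically distributed. Within a visit, the errors at different nodes may be dependent.

**Assumption 2.1.** There are a separable Hilbert space $H$, a known measurable map $b:[0,1]\times\mathbb R\to H$ and possibly unknown maps $T_j$ such that

$$E[b(t^j,Y^j)\mid X]=T_j(X^j)=:T^j,\qquad E[\|b(t^j,Y^j)\|^2\mid X]\le1 .$$

In particular, $T^j$ lies in the closed unit ball $\mathbb B$ of $H$.

**Example 2.1 (linear features).** Let $t^j$ be uniform on $[0,1]$ and let $Y^j$ be $X^j(t^j)$ plus an error. Suppose that $\|X^j\|_{L^2}\le B$, and that given the curves and times the error has mean zero and variance at most $\sigma^2$. Take for $H$ the Sobolev space with reproducing kernel $1+\min(s,t)$, and set

$$b(t,y)=c_b\,y\,\{1+\min(t,\cdot)\},\qquad 2c_b^2(B^2+\sigma^2)\le1 .$$

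Then Assumption 2.1 holds and $\langle T^j,f\rangle=c_b\int X^jf$. Thus $T^j$ determines the whole curve.

A *word* is a sequence $w=(w_1,\dots,w_k)\in\mathsf V^k$, of length $|w|=k\ge0$. For $\tau\in\mathbb B^p$ write $\tau^w=\tau^{w_1}\otimes\dots\otimes\tau^{w_k}$. A *series* is a family of coefficients $a_w$ in the Hilbert tensor powers $H^{\otimes|w|}$. Its value and its norms are

$$f(\tau)=\sum_w\langle a_w,\tau^w\rangle,\qquad \|f\|_\rho=\sum_w\rho^{|w|}\|a_w\|,\quad\rho\ge1 .$$

For a series $\psi$, let $\psi^i$ consist of the terms whose word contains $i$, and $\psi^{ij}$ of those whose word contains both $i$ and $j$.

**Definition 2.1.** The vector $X$ has *potential* $\psi$ if its law is

$$P(dx)\ \propto\ \exp\{\psi(T_1(x^1),\dots,T_p(x^p))\}\prod_{j=1}^p\mu_j(dx^j)\tag{2.1}$$

for some probability measures $\mu_j$. For $R>1$, $\beta>0$ and $r\ge2$ we consider three classes.

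- $\mathcal A(R,\beta)$: $\max_i\|\psi^i\|_R\le\beta$.
- $\mathcal A_r(R,\beta)$: in addition, each word has at most $r$ distinct letters.
- $\mathcal B(\beta)$: $\psi(\tau)=\sum_{i<j}\langle\Theta_{ij},\tau^i\otimes\tau^j\rangle$ and $\max_i\|\psi^i\|_1\le\beta$.

Every such potential and every choice of node measures define a joint law. The $\mu_j$ are unknown and need no densities or independent scores.

We measure the strength of an edge by the conditional mutual information

$$I_{ij}=I(X^i;X^j\mid X^{-(i,j)}).$$

Then $\mathsf E=\{(i,j):I_{ij}>0\}$ is exactly the graph (1.1). Write $\mathsf E(\kappa)=\{(i,j):I_{ij}\ge\kappa\}$.

**Example 2.2.** With linear features, $\psi$ is a Volterra series with terms

$$c_b^k\int a_w(t_1,\dots,t_k)X^{w_1}(t_1)\cdots X^{w_k}(t_k)\,dt .$$

This includes interactions $\sum_{q,r}\psi^{ij}_{qr}(\xi^i_q,\xi^j_r)$ that are additive in infinitely many scores, taken in unknown bases, whenever the norm is finite. The reproducing kernel Hilbert space of $\exp\langle\tau,\tau'\rangle$ has finite $\|\cdot\|_R$ for every $R$, and so do its tensor products. By the Stone–Weierstrass theorem, series with finite norms are dense among continuous interactions on compact sets of curves.

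**Example 2.3.** With linear features, $\mathcal B(\beta)$ has the interactions of the Gaussian functional graphical model, but arbitrary bounded node measures. Its conditional means are in general nonlinear. If instead $b$ is the feature map of a bounded kernel in $(t,y)$ and the errors are independent of the curves and times, the interactions have the nonlinear additive form

$$\iint g_{ij}(s,X^i(s),t,X^j(t))\,ds\,dt,$$

and the errors need no moments.

## 3 Estimation and computation

Fix $p\ge2$ and $\alpha\in(0,1/2]$, and put $L=\log(p/\alpha)$. We use no principal components and reconstruct no curves. The data enter only through estimates of the moments $m_w=E\,T^w$.

For a word of length $k\ge1$, each subject with $N_u\ge k$ provides

$$b_u^w=b(t^{w_1}_{u1},Y^{w_1}_{u1})\otimes\dots\otimes b(t^{w_k}_{uk},Y^{w_k}_{uk}).$$

Each factor uses a different visit, so $Eb_u^w=m_w$ and $E\|b^w_u\|^2\le1$. We aggregate these by the median of means of Hsu and Sabato (2016). Split the eligible subjects into $G_k=\lceil16kL\rceil$ blocks of equal size, discarding the remainder. Select the block mean around which the smallest ball contains more than half of the block means. Its projection on the unit ball is $\hat m_w$. If fewer than $G_k$ subjects are eligible, set $\hat m_w=0$. Also set $\hat m_\emptyset=1$.

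Define the weights $\omega_k=R^{-k}$ for $\mathcal A(R,\beta)$ and $\omega_k=(9\beta)^k/k!$ for $\mathcal B(\beta)$. Let

$$\operatorname{dist}(m,m')=\sup_{|w|\ge1}\omega_{|w|}\|m_w-m'_w\|,\qquad
\varepsilon_n=\sup_{k\ge1}\ \omega_k\min\Big\{1,\Big(\frac{kL}{n\pi_k}\Big)^{1/2}\Big\}.\tag{3.1}$$

The class parameters and the $\pi_k$ are taken as known. The latter enter only through $\varepsilon_n$.

Let $\mathcal N_{ij}$ be the set of laws $Q$ on $\mathbb B^p$ that have the form (2.1), with a potential in the given class, and satisfy $I_{ij}(Q)=0$. Our first estimator is

$$\hat{\mathsf E}=\Big\{(i,j):\inf_{Q\in\mathcal N_{ij}}\operatorname{dist}(\hat m,m(Q))>50\,\varepsilon_n\Big\}.\tag{3.2}$$

We do not claim that (3.2) can be computed efficiently. For $\mathcal A_r(R,\beta)$ we give a second estimator that can.

Let $T'$ be an independent copy of $T=(T^1,\dots,T^p)$. The moments of $(T,T')$ are tensors $m_w\otimes m_{w'}$, up to the order of the factors. For a series $G$ in $(\tau,\tau')$, let $\hat EG$ be obtained from $EG(T,T')$ by substituting $\hat m_w\otimes\hat m_{w'}$.

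Fix a node $i$, write $z=\tau^{-(i,j)}$, and define

$$\begin{aligned}
\Delta f&=f(\tau)+f(\tau')-f(\tau'^i,\tau^{-i})-f(\tau^i,\tau'^{-i}),\\
\Delta_{ij}f&=f(\tau^i,\tau^j,z)-f(\tau'^i,\tau^j,z)-f(\tau^i,\tau'^j,z)+f(\tau'^i,\tau'^j,z).
\end{aligned}$$

Call a word *admissible* if it is nondecreasing, contains $i$ and has at most $r$ distinct letters. Let $\mathcal F$ be the set of series on admissible words with $\|f\|_R\le\beta$. We minimize the convex loss

$$\mathcal L(f)=E\exp(-\Delta f/2)$$

over $\mathcal F$ by the Frank–Wolfe method (Jaggi, 2013). Its gradient with respect to $a_w$ is $g_w(f)=-\frac12E[e^{-\Delta f/2}\Delta\tau^w]$. The algorithm is as follows.

1. Set $f_0=0$, $K=\lceil\log_R(1/\varepsilon_n)\rceil$ and $M=\lceil1/\varepsilon_n\rceil$.
2. For $t=0,\dots,M-1$, compute for each admissible word of length at most $K$ a Monte Carlo approximation $\tilde g_w$ of $-\frac12\hat E[e^{-\Delta f_t/2}\Delta\tau^w]$, as described in Section 7.3. Choose $w$ maximizing $R^{-|w|}\|\tilde g_w\|$ and set
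$$s_t=-\beta R^{-|w|}\frac{\langle\tilde g_w,\tau^w\rangle}{\|\tilde g_w\|},\qquad f_{t+1}=f_t+\frac2{t+2}(s_t-f_t),$$
with $s_t=0$ if $\tilde g_w=0$.
3. For $j>i$, include $(i,j)$ in $\tilde{\mathsf E}$ if $\hat E(\Delta_{ij}f_M)^2>C_1\varepsilon_n$.

## 4 Statistical guarantees

Assumption 2.1 is in force throughout. Constants never depend on $n$, $p$ or the node measures. We write $\|\psi^{ij}\|$ for $\|\psi^{ij}\|_R$ in $\mathcal A(R,\beta)$ and for $\|\psi^{ij}\|_1$ in $\mathcal B(\beta)$.

**Theorem 4.1.** *For each of the classes $\mathcal A(R,\beta)$ and $\mathcal B(\beta)$ there is a constant $C_0$ such that, for every law in the class and every distribution of $N$, with probability at least $1-\alpha$,*

$$\{(i,j):I_{ij}>C_0\,\varepsilon_n\|\psi^{ij}\|\}\subseteq\hat{\mathsf E}\subseteq\mathsf E .$$

*In particular, all edges with $I_{ij}>C_0\beta\varepsilon_n$ are found. Moreover,*

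$$\varepsilon_n\le C\sqrt{\log(p/\alpha)/n}$$

*in each of the following cases, where $C$ may depend on $c_0$ and $q$:*

*(a) the class is $\mathcal A(R,\beta)$ and $\pi_k\ge c_0q^k$ for all $k\ge1$, with $c_0>0$ and $qR^2>1$;*

*(b) the class is $\mathcal B(\beta)$ and $\pi_k\ge c_0^k/k!$ for all $k\ge1$, with $c_0>0$.*

Case (a) covers dropout at a constant rate, $\pi_k=q^{k-1}$. If the norms of the potential are bounded for every $R$, any $q>0$ is allowed, so the mean number of visits can be arbitrarily close to one. Case (b) covers every Poisson law with positive mean. In both cases, if the edge strengths are bounded below, the graph is recovered exactly with probability tending to one whenever $\log p=o(n)$.

**Theorem 4.2.** *There are constants $C_1,C_2$, depending only on $R$ and $\beta$, such that for every law in $\mathcal A_r(R,\beta)$, with probability at least $1-2\alpha$,*

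$$\mathsf E(C_2\varepsilon_n)\subseteq\tilde{\mathsf E}\subseteq\mathsf E .$$

*For fixed $r,R,\beta$, the expected running time is $p^r$ times a polynomial in $n$ and $L$. An evaluation of $\langle b(t,y),b(t',y')\rangle$ counts as one operation.*

We next show that both the rate and the tail conditions are needed. Use linear features with $c_b\le2^{-1/2}$. For a class $\mathcal C$, let $n^*(\kappa)$ be the smallest $n$ for which some estimator $\check{\mathsf E}$ satisfies

$$P\{\mathsf E(\kappa)\subseteq\check{\mathsf E}\subseteq\mathsf E\}\ge3/4$$

for all laws in $\mathcal C$ and all measurement mechanisms obeying Assumption 2.1. Put

$$\ell(\kappa)=\log(1/\kappa)\ \text{ for }\mathcal A\text{ and }\mathcal A_r,\qquad
\ell(\kappa)=\frac{\log(1/\kappa)}{\log\log(1/\kappa)}\ \text{ for }\mathcal B .$$

**Theorem 4.3.** *For each of the three classes there are $c,C,\kappa_0>0$ such that, for all $p\ge3$, all $\kappa\le\kappa_0$ and every distribution of $N$,*

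$$c\log p\,\max\Big\{\frac1{\kappa^2EN},\ \frac1{\pi_{\lceil c\ell(\kappa)\rceil}}\Big\}\ \le\ n^*(\kappa)\ \le\ \frac{C\log p}{\kappa^2\,\pi_{\lceil C\ell(\kappa)\rceil}},$$

*where $1/0=\infty$. The lower bound holds already for smooth curves measured without error at uniform times. If $N$ is bounded, each class contains two laws with different graphs that give the same distribution of the data.*

**Corollary 4.1.**

*(a) In each class, the graph is identifiable if and only if $N$ is unbounded.*

*(b) In $\mathcal A$ and $\mathcal A_r$, $n^*(\kappa)$ is bounded by a power of $1/\kappa$ if and only if $\log(1/\pi_k)=O(k)$. In $\mathcal B$, this holds if and only if $\log(1/\pi_k)=O(k\log k)$.*

*(c) In the two cases of Theorem 4.1, if $EN<\infty$, then $n^*(\kappa)\asymp\kappa^{-2}\log p$.*

Thus geometric tails are the borderline for analytic interactions, and Poisson tails for bilinear ones.

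**Remark 4.1.**

(a) Theorem 4.1 contains the familiar parametric threshold. In $\mathcal B(\beta)$, regard $\Theta_{ij}$ as a Hilbert–Schmidt operator and let $\Sigma_j$ be the covariance operator of $T^j$ under $\mu_j$. We show in Section 7.2 that

$$I_{ij}\ge c\,\|\Sigma_i^{1/2}\Theta_{ij}\Sigma_j^{1/2}\|^2_{HS}.\tag{4.1}$$

Suppose that the norm on the right is comparable to $\|\Theta_{ij}\|$, as happens when the interaction involves only leading components. Under Poisson sampling, all such edges with $\|\Theta_{ij}\|\ge C\sqrt{L/n}$ are then found. This order cannot be improved even with complete, noiseless curves (Section 7.4, Step 1).

(b) For deterministic $N$, Theorem 4.3 shows that a number of visits of order $\ell(\kappa)$ is necessary and sufficient.

(c) The laws in Step 2 of Section 7.4 have independent scores and vanishing conditional means, yet they have an edge. So additive conditional means alone do not determine (1.1).

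## 5 Application to additive conditional means

The same moment estimates apply to the untruncated model of Solea and Dette. Use linear features and drop (2.1). Assume instead that

$$E[T^i\mid X^{-i}]=\sum_{j\ne i}\sum_{r\ge1}F^{ij}_r(\xi^j_r),\qquad \xi^j_r=\langle\eta^j_r,T^j\rangle\in[-1,1],\tag{5.1}$$

with unknown $\eta_r^j\in H$ and unknown $F_r^{ij}:[-1,1]\to H$. Assume further that, for positive constants $\Lambda,\gamma_0,a,s$ and all $i,j,r$,

$$\|\eta^j_r\|\le\Lambda r^{\gamma_0},\qquad\sum_{j\neq i}\sum_{r\ge1} r^a\|F^{ij}_r\|_{C^s}\le\Lambda,\tag{5.2}$$

where $C^s$ is the Hölder norm. Their model has the form (5.1) with $F^{ij}_r=\sum_q(\lambda_q^i)^{1/2}f^{ij}_{qr}\,T_i(\phi^i_q)$ and $\eta_r^j$ proportional to $\phi_r^j/(\lambda^j_r)^{1/2}$, after rescaling the bounded scores. Put

$$D_{ij}^2=E\big\|E[T^i\mid X^{-i}]-E[T^i\mid X^{-(i,j)}]\big\|^2 .$$

**Proposition 5.1.** *Under (5.1) and (5.2) there is a constant $C$ with the following property. If $K\ge2$ and $n\ge e^{CK\log K}L/\pi_{2K}$, there is an estimator which, with probability at least $1-\alpha$, selects every ordered pair with $D_{ij}\ge CK^{-s}$ and no pair for which all $F^{ij}_r$ vanish.*

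Hence, for edges of fixed strength, of order $\log p$ subjects suffice under every unbounded design, with no eigenvalue spacing.

A polynomial dependence on the edge strength is impossible here under geometric or lighter tails. To see this, take $X^j=\xi^j\varphi$ for $j=1,2$, with a smooth nonzero $\varphi:[0,1]\to[0,1]$, and measurements in $\{-1,1\}$ with mean $X^j(t)$. Give $(\xi^1,\xi^2)$ the density $\{1+\delta\xi^1\mathrm{Leg}_k(\xi^2)\}/4$ on $[-1,1]^2$, where $\mathrm{Leg}_k$ is the Legendre polynomial of degree $k\ge2$.

By Markov's inequality for derivatives of polynomials, (5.2) holds for a fixed large $\Lambda$ with $\delta=k^{-2\lceil s\rceil}$. Then $D_{12}\asymp k^{-2\lceil s\rceil-1/2}$. The likelihood of fewer than $k$ visits is a polynomial of degree less than $k$ in $\xi^2$, so their distribution does not depend on $\delta$. Detecting this edge therefore requires $n\ge c/\pi_k$.

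## 6 Conclusions

The conditional independence graph of non-Gaussian curves can be recovered at the rate $\sqrt{\log p/n}$ from a bounded *average* number of noisy measurements. It cannot be identified from a bounded number. The subjects with many visits, however rare, carry information that the others cannot replace.

The results have limits. The curves are bounded in the sense of Assumption 2.1, which excludes exactly Gaussian curves under linear features. The number of visits is independent of the curves, and the constants are exponential in $\beta$. The constants inside the tail probabilities in Theorem 4.3 are not matched. We also have not shown that the refined threshold $I_{ij}/\|\psi^{ij}\|$, or the exact rate under Poisson sampling, can be attained in polynomial time.

## 7 Appendix: Proofs

### 7.1 Auxiliary results

Series are multiplied by concatenating words and tensoring coefficients. Hence

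$$\sup_{\mathbb B^p}|f|\le\|f\|_1\le\|f\|_\rho,\qquad\|fg\|_\rho\le\|f\|_\rho\|g\|_\rho,\qquad\|e^f\|_\rho\le e^{\|f\|_\rho}.$$

Freezing some variables at points of $\mathbb B$ contracts the coefficients and shortens the words, so it does not increase $\|f\|_\rho$. If every word contains a frozen letter, the new norm is at most $\|f\|_\rho/\rho$. The same bounds hold after averaging over the frozen values. Finally, $Ef(T)=\sum_w\langle a_w,m_w\rangle$ whenever $\|f\|_1<\infty$.

Under (2.1), the conditional density of $(X^i,X^j)$ given the other curves, relative to $\mu_i\otimes\mu_j$, is a function of $T$. So is its ratio to the product of its marginals. Therefore $I_{ij}$ is the same for $X$ and for $T$. In Sections 7.1–7.3 we work with $T$ and write $\mu_j$ also for its image on $\mathbb B$.

Put $Z=T^{-(i,j)}$. Let $P_z$ be the law of $(T^i,T^j)$ given $Z=z$, and let $\bar P_z$ be the product of its marginals. Then

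$$P_z(ds,dt)\propto e^{h(s,t,z)}\mu_i(ds)\mu_j(dt),\qquad I_{ij}=E\,\mathrm{KL}(P_Z\|\bar P_Z),\tag{7.1}$$

where $h$ consists of the terms of $\psi$ whose word contains $i$ or $j$. In all our classes $|h|\le2\beta$. So every conditional or marginal density of one or two coordinates, relative to their node measures, lies in $[e^{-4\beta},e^{4\beta}]$.

**Lemma 7.1.** *With probability at least $1-\alpha$, for all words of all lengths $k\ge1$,*

$$\|\hat m_w-m_w\|\le50\min\{1,(kL/(n\pi_k))^{1/2}\}.$$

*In particular, $\operatorname{dist}(\hat m,m)\le50\varepsilon_n$.*

*Proof.* The error is always at most $2$, so we need only consider $k$ with $n\pi_k\ge64kL$. By Chernoff's bound, at least $n\pi_k/2$ subjects are eligible, except with probability $e^{-8kL}$. Since $G_k\le17kL$, each block then has size $\nu\ge n\pi_k/(68kL)$.

Condition on the $N_u$. By Chebyshev's inequality, a block mean is within $2\nu^{-1/2}$ of $m_w$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the blocks, except with probability $e^{-G_k/8}$. In that case the selected ball has radius at most $4\nu^{-1/2}$ and contains one of these block means. Its centre is thus within $6\nu^{-1/2}$ of $m_w$, and $6\sqrt{68}<50$. Projection does not increase the error. The total failure probability is at most

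$$\sum_{k\ge1}(e^{-8kL}+p^ke^{-2kL})\le\alpha.\qquad\square$$

The next proposition separates a law from every law without a given edge by means of a single series. The conditional expectations in its construction are multiplied by their normalizing constants. No division occurs, and so the series converges on as large a domain as the potentials do.

**Proposition 7.1.** *Let $P$ and $Q$ be laws of the form (2.1) on $\mathbb B^p$, with potentials $\psi$ and $\chi$, and suppose that $I_{ij}(Q)=0$. Put*

$$v(\rho)=\rho^{-1}\max_l\max(\|\psi^l\|_\rho,\|\chi^l\|_\rho).$$

*There is a series $F$ such that*

$$E_QF=0,\qquad E_PF\ge e^{-3v(1)}I_{ij}(P),\qquad\|F\|_\rho\le4\|\psi^{ij}\|_\rho\,e^{3v(\rho)}$$

*for every $\rho\ge1$ with $v(\rho)<\infty$.*

*Proof.* Let $\nu_l$ be the node measures of $Q$, which is equivalent to their product. Under $Q$, the law of $T^i$ given $(T^j,Z)=(t,z)$ is proportional to $e^{\chi^i(s,t,z)}\nu_i(ds)$. Since $I_{ij}(Q)=0$, it agrees for almost every $(t,z)$ with a law depending on $z$ alone. By Fubini's theorem we can choose $t_0\in\mathbb B$ for which this holds for almost every $z$. With $u(s,z)=\chi^i(s,t_0,z)$, the conditional law is therefore almost surely

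$$e^{u(s,z)}\nu_i(ds)/A(z),\qquad A(z)=\int e^{u(s,z)}\nu_i(ds).$$

With $h$ as in (7.1), put $A'(z)=\iint e^{h(s,t,z)}\mu_i(ds)\mu_j(dt)$, and define

$$\begin{aligned}
g(\tau^i,\tau^j,z)&=\iint\{\psi^{ij}(\tau^i,\tau^j,z)-\psi^{ij}(\tau^i,t,z)\}\,e^{h(s,t,z)}\mu_i(ds)\mu_j(dt),\\
F(\tau^i,\tau^j,z)&=\int\{g(\tau^i,\tau^j,z)-g(s,\tau^j,z)\}\,e^{u(s,z)}\nu_i(ds).
\end{aligned}$$

As series in $z$, we have $\|h(s,t,\cdot)\|_\rho\le2v(\rho)$ and $\|u(s,\cdot)\|_\rho\le v(\rho)$. Hence

$$\|g\|_\rho\le2\|\psi^{ij}\|_\rho e^{2v(\rho)},\qquad\|F\|_\rho\le2\|g\|_\rho e^{v(\rho)}.$$

This proves the norm bound. It also shows that $AA'\ge e^{-3v(1)}$.

Under $Q$ we have $F=A(Z)\{g-E_Q[g\mid T^j,Z]\}$, so $E_QF=0$.

Under $P$ we have, for every fixed $s\in\mathbb B$,

$$g(s,T^j,Z)=A'(Z)\{\psi^{ij}(s,T^j,Z)-E_P[\psi^{ij}(s,T^j,Z)\mid Z]\}.$$

This has conditional mean zero given $Z$. The subtracted term in $F$ therefore has mean zero, whatever $u$ and $\nu_i$ are. Consequently,

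$$E_PF=E_P[A(Z)g(T)]=E_P[A(Z)A'(Z)J(Z)],\qquad J(z)=\int\psi^{ij}(\cdot,\cdot,z)\,d(P_z-\bar P_z).$$

Now $\log(dP_z/d\bar P_z)$ differs from $\psi^{ij}(s,t,z)$ by a bounded function of $s$ plus a bounded function of $t$. Such functions have the same integrals under $P_z$ and $\bar P_z$. Hence

$$J(z)=\mathrm{KL}(P_z\|\bar P_z)+\mathrm{KL}(\bar P_z\|P_z)\ge\mathrm{KL}(P_z\|\bar P_z).$$

Together with (7.1), this completes the proof. $\square$

### 7.2 Proof of Theorem 4.1

We first show that, for $P$ in the class and $Q\in\mathcal N_{ij}$,

$$I_{ij}(P)\le C\,\|\psi^{ij}\|\operatorname{dist}(m(P),m(Q)).\tag{7.2}$$

Take $F$ from Proposition 7.1, and let $F_k$ be the sum of the norms of its coefficients on words of length $k$. Since $v(1)\le\beta$,

$$e^{-3\beta}I_{ij}(P)\le E_PF-E_QF\le\operatorname{dist}(m(P),m(Q))\sum_{k\ge1}F_k/\omega_k .$$

In $\mathcal A(R,\beta)$ the sum is at most $\|F\|_R\le4e^{3\beta}\|\psi^{ij}\|_R$.

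In $\mathcal B(\beta)$ we have $v(\rho)\le\beta\rho$, and so

$$F_k\le4\|\psi^{ij}\|_1\,\rho^{2-k}e^{3\beta\rho}\qquad\text{for every }\rho\ge1 .$$

For $k<3\beta$ take $\rho=1$. For $k\ge3\beta$ take $\rho=k/(3\beta)$. Since $k^k\ge k!$, this gives

$$F_k/\omega_k\le4\|\psi^{ij}\|_1\,(k/3\beta)^2(e/3)^k,$$

which is summable. This proves (7.2).

Now work on the event of Lemma 7.1. If $I_{ij}=0$, the law of $T$ belongs to $\mathcal N_{ij}$, so $(i,j)\notin\hat{\mathsf E}$. Conversely, if $(i,j)\notin\hat{\mathsf E}$, some $Q\in\mathcal N_{ij}$ has $\operatorname{dist}(m(P),m(Q))\le101\varepsilon_n$. Then (7.2) gives $I_{ij}\le C_0\varepsilon_n\|\psi^{ij}\|$.

Finally, $\varepsilon_n^2\le(L/n)\sup_kk\omega_k^2/\pi_k$. The supremum is at most $\sup_kk\,c_0^{-1}(qR^2)^{-k}$ in case (a), and at most $\sup_kk(81\beta^2/c_0)^k/k!$ in case (b). Both are finite. $\square$

*Proof of (4.1).* The function $y=\log(dP_z/d\bar P_z)$ is bounded by $12\beta$. Hence

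$$\mathrm{KL}(P_z\|\bar P_z)=\int(ye^y-e^y+1)\,d\bar P_z\ge c\iint y^2\,d\mu_i\,d\mu_j .$$

Centring $y$ in each variable does not increase the last integral. The result of this centring is $\langle\Theta_{ij},(s-\int s\,d\mu_i)\otimes(t-\int t\,d\mu_j)\rangle$, whose second moment is the squared norm in (4.1). $\square$

### 7.3 Proof of Theorem 4.2

Write $\varepsilon=\varepsilon_n$ and note that $R^{-1}n^{-1/2}\le\varepsilon\le R^{-1}$. Sorting each word and permuting the factors of its coefficient leaves the function unchanged and does not increase the norm. We may thus assume that $\psi^i\in\mathcal F$.

Work on the event of Lemma 7.1. All true and estimated moments have norm at most one, so

$$\|\hat m_w\otimes\hat m_{w'}-m_w\otimes m_{w'}\|\le100\,\varepsilon R^{|w|+|w'|}.$$

Hence, simultaneously for all series $G$ in $(\tau,\tau')$, including those that depend on the data,

$$|\hat EG-EG|\le100\,\varepsilon\|G\|_R .\tag{7.3}$$

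We also use $\|\Delta f\|_R\le4\|f\|_R$ and $\|\Delta_{ij}f\|_R\le4\|f\|_R$.

**Step 1: curvature.** Exchanging $\tau^i$ and $\tau'^i$ changes the sign of every $\Delta f$. By (2.1), and since $\Delta\psi=\Delta\psi^i$, this exchange preserves the measure $e^{-\Delta\psi^i/2}\,d(P\otimes P)$. Therefore

$$\mathcal L(f)=E\big[e^{-\Delta\psi^i/2}\cosh\{\Delta(f-\psi^i)/2\}\big]\ge\mathcal L(\psi^i)+\tfrac18e^{-2\beta}E\{\Delta(f-\psi^i)\}^2 .\tag{7.4}$$

**Step 2: the gradients.** Let $f\in\mathcal F$ and $\hat g_w=-\frac12\hat E[e^{-\Delta f/2}\Delta\tau^w]$. Applying (7.3) to the inner product with each unit tensor gives

$$\|\hat g_w-g_w\|\le200e^{2\beta}\varepsilon R^{|w|}.$$

To evaluate $\hat g_w$ at an iterate $f$, write $-\Delta f/2=\sum_lc_lU_l$. Here the sum is finite, each $U_l$ is a monomial whose coefficient has norm one, $c_l\ge0$, and $\bar c=\sum_lc_l\le2\beta$. Draw $k$ from the Poisson law with mean $\bar c$, and draw $l_1,\dots,l_k$ independently with probabilities $c_l/\bar c$. The random tensor

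$$-\tfrac12e^{\bar c}\,\hat E[U_{l_1}\cdots U_{l_k}\,\Delta\tau^w]$$

has mean $\hat g_w$ over these draws, and norm at most $2e^{2\beta}$.

Over all nodes and iterations, at most $S=p^rM(K+1)^r$ gradients are needed. Let each $\tilde g_w$ be the average of $J=\lceil\varepsilon^{-2}\log(S/\alpha)\rceil$ fresh draws. By the variance bound and McDiarmid's inequality, $\|\tilde g_w-\hat g_w\|\le C\varepsilon$ for all of them, with probability at least $1-\alpha$. We work on this event as well. Then

$$R^{-|w|}\|\tilde g_w-g_w\|\le C\varepsilon\quad(|w|\le K),\qquad R^{-|w|}\|g_w\|\le2e^{2\beta}\varepsilon\quad(|w|>K).$$

The minimum over $\mathcal F$ of the linear form $D\mathcal L(f_t)$ is $-\beta\sup_wR^{-|w|}\|g_w\|$. Thus $s_t$ attains it up to an error $C\varepsilon$.

**Step 3: optimization.** Along any segment in $\mathcal F$, parametrized by $[0,1]$, the second derivative of $\mathcal L$ is at most $16\beta^2e^{2\beta}$. Put $\delta_t=\mathcal L(f_t)-\mathcal L(\psi^i)$ and $\gamma_t=2/(t+2)$. By convexity and Step 2,

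$$\delta_{t+1}\le(1-\gamma_t)\delta_t+C\varepsilon\gamma_t+C'\gamma_t^2 .$$

Induction gives $\delta_t\le C\varepsilon+4C'/(t+2)$ for $t\ge1$. With (7.4) we obtain

$$E\{\Delta(f_M-\psi^i)\}^2\le C\varepsilon .\tag{7.5}$$

**Step 4: edges.** Put $v_{ij}(f)=E(\Delta_{ij}f)^2$. Let $W(f)$ be the same expectation when $Z$ has its law under $P$ and $\tau^i,\tau'^i,\tau^j,\tau'^j$ are drawn independently from their node measures. By the density bounds after (7.1), $v_{ij}(f)\asymp W(f)$.

Let $\tilde T$ be $T$ with its $j$th coordinate redrawn from its conditional law given $T^{-j}$. Then $\Delta f(T,T')-\Delta f(\tilde T,T')$ is the mixed difference $\Delta_{ij}f$ at the points $T^i,T'^i$ and $T^j,\tilde T^j$. Given $Z$, these four variables have a density of at least $e^{-12\beta}$. Hence

$$v_{ij}(f)\le C\,W(f)\le C\,E(\Delta f)^2 .\tag{7.6}$$

If $I_{ij}=0$, then $h$ is almost everywhere a function of $(s,z)$ plus a function of $(t,z)$. So $v_{ij}(\psi^i)=0$.

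In general, let $\psi^\circ$ be the average of $\Delta_{ij}\psi^i$ over $(\tau'^i,\tau'^j)\sim\mu_i\otimes\mu_j$, so that $|\psi^\circ|\le4\beta$. The probability measure $\Pi_z\propto e^{-\psi^\circ}P_z$ is a product measure, and $\bar P_z$ minimizes the divergence from $P_z$ among product measures. Therefore

$$\mathrm{KL}(P_z\|\bar P_z)\le\mathrm{KL}(P_z\|\Pi_z)\le\int(e^{-\psi^\circ}-1+\psi^\circ)\,dP_z\le C\int(\psi^\circ)^2\,dP_z .$$

By Jensen's inequality, $I_{ij}\le C\,W(\psi^i)\le C\,v_{ij}(\psi^i)$.

Since $v_{ij}^{1/2}$ is a seminorm, (7.5) and (7.6) give

$$|v_{ij}(f_M)^{1/2}-v_{ij}(\psi^i)^{1/2}|\le C\varepsilon^{1/2}.$$

By (7.3), $\hat E(\Delta_{ij}f_M)^2$ is within $1600\beta^2\varepsilon$ of $v_{ij}(f_M)$. It is therefore at most $C_1\varepsilon$ when $I_{ij}=0$. It exceeds $C_1\varepsilon$ when $I_{ij}\ge C_2\varepsilon$, for $C_2$ large enough.

**Step 5: running time.** Store all tensors as linear combinations of tensor products of observed features. Each $\hat m_w$ is computed on demand from a Gram matrix and has at most $n$ terms. Each $\tilde g_w$ then has at most $4n^2J$ terms, a bound that does not grow with $t$. The contraction of $U_{l_1}\cdots U_{l_k}$ with an elementary tensor is a product of $k$ inner products. One gradient thus costs expected time polynomial in $n$ and $L$, and there are at most $S$ of them. Each of the at most $p^2$ final statistics involves at most $16M^2$ monomials. $\square$

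### 7.4 Proof of Theorem 4.3 and Corollary 4.1

**Upper bound.** Take $\alpha=1/4$ in Theorem 4.1. It suffices to have $\varepsilon_n\le c\kappa$. For $k>\lceil C\ell(\kappa)\rceil$ we have $\omega_k\le c\kappa$. Since $\sup_kk\omega_k^2<\infty$, the remaining terms in (3.1) are at most $C\{L/(n\pi_{\lceil C\ell(\kappa)\rceil})\}^{1/2}$. This gives the upper bound.

**Reduction of the lower bound.** Suppose that $P$ and $Q$ are laws of three curves in the class, and that some pair has $I\ge\kappa$ under $P$ and $I=0$ under $Q$. Let $\mathcal K$ be the Kullback–Leibler divergence between the corresponding laws of one subject's data. We claim that

$$n^*(\kappa)\ge\log p/(5\mathcal K).\tag{7.7}$$

Form $M=\lfloor p/3\rfloor$ independent triples and set the remaining curves to zero. Under $\mathbb P_0$ every triple has law $Q$. Under $\mathbb P_l$, triple $l$ has law $P$ instead. Let $\Omega_l$ be the event that the distinguished pair is selected in triple $l$ and in no other triple.

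A successful estimator has $\mathbb P_l(\Omega_l)\ge3/4$ and $\sum_l\mathbb P_0(\Omega_l)\le1/4$. So $\mathbb P_0(\Omega_l)\le1/(4M)$ for some $l$, and the data processing inequality gives

$$n\mathcal K\ge\tfrac34\log(4M)-\log2\ge\tfrac15\log p .$$

**The curves.** Fix a smooth nonzero $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$. For $\sigma\in\{-1,1\}^d$ define the *curve with $d$ cells*

$$x_\sigma(t)=\sum_{l=1}^d\sigma_l\,\varphi(dt-l+1).$$

These curves are measured without error, and one visit reveals at most one sign of each curve. The constant function $\mathbf 1$ has norm one in $H$. With $\gamma=(c_b\int\varphi)^{-1}$,

$$S:=d^{-1}\sum_l\sigma_l=\gamma\langle\mathbf 1,T\rangle .$$

So $S$ is a series with $\|S\|_\rho=\gamma\rho$. Below we condition on $N$ and the times, and unused curves are zero.

**Step 1: the term $\kappa^{-2}$.** Curve 1 has one cell, with sign $\sigma_0$, and curve 2 has $d$ cells. Under $Q$ all signs are independent and uniform. Let $P\propto e^{\theta\sigma_0S}Q$, with a constant $\theta\in(0,1]$ so small that $P$ lies in the class. This is possible for all three classes, uniformly in $d$.

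Under $P$, $\sigma_0$ is uniform. Given $\sigma_0$, the $\sigma_l$ are independent with mean $\sigma_0\vartheta$, where $\vartheta=\tanh(\theta/d)$. Each revealed sign contributes at most $\vartheta^2$ to the divergence, so

$$\mathcal K\le\theta^2d^{-2}EN .$$

Put $U=\sigma_0\sum_{l\ge1}\sigma_l$, so that $E_PU=d\vartheta$. Under the product of the marginals of the two curves, Hoeffding's lemma and $d\vartheta^2\le1$ give

$$Ee^{\lambda U}\le\cosh(\lambda d\vartheta)\,e^{d\lambda^2/2}\le e^{d\lambda^2}.$$

The Donsker–Varadhan inequality with $\lambda=\vartheta/2$ now yields $I_{12}\ge d\vartheta^2/4\ge\theta^2/(16d)$. Choose $d=\lfloor\theta^2/(16\kappa)\rfloor$. Then $I_{12}\ge\kappa$ and $\mathcal K\le C\kappa^2EN$, and (7.7) applies.

For the claim in Remark 4.1(a), take instead $d=1$ and let $\theta$ vary. The divergence between the laws of the complete curves is then at most $\theta^2$. The argument for (7.7) shows that detection requires $n\theta^2\ge\frac15\log p$.

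**Step 2: the tail term for analytic interactions.** Curves 1 and 2 both have $d\ge2$ cells, and $Q$ is uniform. For one such curve, let $y=d(1-S)/2$ be the number of negative signs. Then

$$\prod_l\sigma_l=(-1)^y=\sum_{k=0}^d(-2)^k\binom yk=:\mathrm{par}(S).$$

Each factor $y-l$, $0\le l<d$, has norm at most $d(3+\gamma R)/2$. Hence $\|\mathrm{par}(S)\|_R\le e^{(3+\gamma R)d}$. With

$$\delta=\min(1,\beta)\,e^{-2(3+\gamma R)d},$$

the law $P\propto\exp\{\delta\,\mathrm{par}(S^1)\,\mathrm{par}(S^2)\}\,Q$ belongs to $\mathcal A_2(R,\beta)$. Its density relative to $Q$ is

$$1+\tanh(\delta)\prod_l\sigma^1_l\sigma^2_l .$$

Both curves keep their uniform marginal laws, and Pinsker's inequality gives $I_{12}\ge\delta^2/8$.

If $N<d$, some sign is not observed, and summing over it removes the product. The data then have the same law under $P$ and $Q$. Otherwise their divergence is at most $\delta^2\le1$. Thus $\mathcal K\le\pi_d$. The largest $d$ with $\delta^2/8\ge\kappa$ is at least $c\log(1/\kappa)$, and (7.7) applies.

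**Step 3: the tail term for bilinear interactions.** Fix $k\ge2$ and put $d=3k-1$. Curves 1 and 3 have one cell each, with signs $\sigma_0$ and $\sigma_0'$ and uniform node measures. Curve 2 has $d$ cells and an exchangeable node measure. We describe this measure by a polynomial $\nu(\zeta)=\sum_{l=0}^d\nu_l\zeta^l$, where $\nu_l$ is the unnormalized probability of exactly $l$ positive signs.

Put $\theta=\min\{1/4,\beta/(2\gamma^2)\}$. For $0<\delta\le\theta$, consider the two laws in $\mathcal B(\beta)$ given by

$$\begin{aligned}
Q:&\quad\psi=\theta S(\sigma_0+\sigma_0'),&&\text{node measure }\nu(\zeta)=\textstyle\sum_{l=0}^d\zeta^l,\\
P:&\quad\psi=\theta S(\sigma_0+\sigma_0')+\delta\sigma_0\sigma_0',&&\text{node measure }\nu'=\nu+(e^{2\delta}-1)U .
\end{aligned}$$

Here $U$ is defined as follows. Let $\zeta_y=e^{4\theta y/d}$ for $y\in\{-1,0,1\}$. Then $U$ is the Hermite interpolation polynomial of degree at most $d$ such that $U-\nu$ has a zero of order at least $k$ at $\zeta_0=1$, and $U$ has zeros of order at least $k$ at $\zeta_{\pm1}$.

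We first check that $\nu'$ has positive coefficients for a suitable $\delta$. List the interpolation points with multiplicity as $x_1,\dots,x_{3k}$. Newton's formula gives

$$U(\zeta)=\sum_{a=0}^dc_a\prod_{l\le a}(\zeta-x_l),\qquad c_a=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=\theta/d}\frac{\nu(\zeta)\,d\zeta}{\prod_{l\le a+1}(\zeta-x_l)} .$$

Since $|\zeta_{\pm1}-1|\ge2\theta/d$, the points $\zeta_{\pm1}$ lie outside the circle, and $|\zeta-x_l|\ge\theta/d$ on it. Also $|\nu|\le2(d+1)$ on the circle. Hence $|c_a|\le2(d+1)(d/\theta)^a$. Since $|x_l|\le3$, every coefficient of $U$ is bounded in absolute value by

$$2(d+1)^2(4d/\theta)^d\le e^{Ck\log k}.$$

So with $\delta=e^{-C'k\log k}$ and $C'$ large, all $\nu'_l$ lie in $[1/2,3/2]$. It follows that $dP/dQ\le3e^{2\delta}\le5$.

Next we compare the observations. Put $y=(\sigma_0+\sigma_0')/2$. When curve 2 has $l$ positive signs, $e^{\theta S(\sigma_0+\sigma_0')}=e^{-2\theta y}\zeta_y^l$. Given $l$, the probability of a specified pattern on fewer than $k$ cells is a polynomial $\phi(l)$ of degree less than $k$. For such $\phi$, the interpolation conditions give

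$$\sum_l\phi(l)\zeta_y^l\nu_l'=\begin{cases}\sum_l\phi(l)\zeta_y^l\nu_l,&y=\pm1,\\[2pt] e^{2\delta}\sum_l\phi(l)\zeta_y^l\nu_l,&y=0.\end{cases}$$

The extra factor $e^{\delta\sigma_0\sigma_0'}$ equals $e^\delta$ in the first case and $e^{-\delta}$ in the second. Every unnormalized probability of $\sigma_0$, $\sigma_0'$ and fewer than $k$ signs of curve 2 is therefore multiplied by the same factor $e^\delta$. So the data have the same law under $P$ and $Q$ when $N<k$, and $\mathcal K\le\pi_k\log5$.

Finally, $I_{13}(Q)=0$. Under $P$, the conditional covariance of $\sigma_0$ and $\sigma_0'$ given curve 2 is

$$\frac{4(e^{2\delta}-e^{-2\delta})}{\{2e^{\delta}\cosh(2\theta S)+2e^{-\delta}\}^2}\ge e^{-3/2}\delta .$$

By Pinsker's inequality, $I_{13}(P)\ge c\delta^2$. The largest $k$ with $c\delta^2\ge\kappa$ is at least a constant multiple of $\log(1/\kappa)/\log\log(1/\kappa)$, and (7.7) applies.

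If $N$ is bounded, take $d$ in Step 2, or $k$ in Step 3, larger than the bound. This gives two laws with different graphs and the same distribution of the data. Theorem 4.3 is proved.

**Proof of Corollary 4.1.** If $N$ is unbounded, then $\varepsilon_n\to0$ for fixed $p$ and $\alpha$. Theorem 4.1 then recovers $\mathsf E$ with probability at least $1-\alpha$ for large $n$. Together with the last assertion of Theorem 4.3, this proves (a).

In (b), sufficiency follows from the upper bound. For necessity, choose for each large $k$ the value $\kappa$ with $c\ell(\kappa)=k$. Then $\log(1/\kappa)$ is $O(k)$ for $\mathcal A$ and $\mathcal A_r$, and $O(k\log k)$ for $\mathcal B$. The lower bound gives $1/\pi_k\le Cn^*(\kappa)$, and the claim follows.

Part (c) combines Theorem 4.1 with Step 1. $\square$

### 7.5 Proof of Proposition 5.1

Fix $i$ and let $f=E[T^i\mid X^{-i}]$. Delete from (5.1) the terms with $r>K^{s/a}$. By (5.2), this changes $f$ by at most $\Lambda K^{-s}$.

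By Jackson's theorem, each remaining $F_r^{ij}$ is within $CK^{-s}\|F_r^{ij}\|_{C^s}$ of an $H$-valued polynomial of degree at most $K$. The Jackson operators are linear, so the scalar theorem applies to Hilbert-valued functions by duality. Expansion in Chebyshev polynomials shows that the norms of the coefficients of this polynomial sum to at most $C^K\|F_r^{ij}\|_{C^s}$. Also $\|\eta_r^j\|\le\Lambda K^{\gamma_0s/a}$ for the retained terms.

Substituting $\xi_r^j=\langle\eta_r^j,T^j\rangle$, we obtain an $H$-valued series $B^*$, with coefficients in $H\otimes H^{\otimes|w|}$, that has the following properties:

- It has degree at most $K$, and $\|B^*\|_1\le M:=e^{C'K\log K}$.
- It satisfies $\|B^*(T)-f\|\le CK^{-s}$.
- It does not involve $i$, nor any $j$ for which all $F_r^{ij}$ vanish.

Let $\mathcal S$ be the set of all $H$-valued series of degree at most $K$, with $\|B\|_1\le M$, that do not involve $i$. Let $\mathcal S_j$ consist of those that do not involve $j$ either. For $B\in\mathcal S$, the function $\|B(\tau)\|^2-2\langle\tau^i,B(\tau)\rangle$ is a scalar series of degree at most $2K$ and norm at most $M^2+2M$. Its expectation is

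$$\mathcal R(B)=E\|B(T)-f\|^2-E\|f\|^2 .$$

Let $\hat{\mathcal R}(B)$ be obtained by substituting the estimated moments. By Lemma 7.1 and the condition on $n$, with probability at least $1-\alpha$ we have $\sup_{\mathcal S}|\hat{\mathcal R}-\mathcal R|\le K^{-2s}$ for all $i$.

Consider the statistic $\inf_{\mathcal S_j}\hat{\mathcal R}-\inf_{\mathcal S}\hat{\mathcal R}$. If all $F_r^{ij}$ vanish, then $B^*\in\mathcal S_j$, and the statistic is at most $C''K^{-2s}$. In general, every $B\in\mathcal S_j$ is a function of $X^{-(i,j)}$, so $E\|B(T)-f\|^2\ge D_{ij}^2$. The statistic is therefore at least $D_{ij}^2-C''K^{-2s}$. Selecting the pairs for which it exceeds $C''K^{-2s}$ proves the proposition. $\square$
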